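# An Elementary Proof of Finite Termination for Successive Incumbent Transcending

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's successive incumbent transcending (SIT) method is designed to find an essential ε-optimal solution of a nonconvex problem, or to detect essential infeasibility, in finitely many steps. We give a short direct proof that it does so for continuous data on a compact set without isolated points. We treat the general scheme, which assumes a finite subroutine, and the algorithms for canonical d.c. problems (with the usual interior point) and canonical monotonic problems, which do not. No regularity condition or convergence theorem is used. The box reduction originally published for the monotonic case can produce a wrong answer, and we prove the result with that step corrected.

**Key words:** D.c. optimization, Essential ε-optimal solution, Finite termination, Incumbent transcending, Monotonic optimization.

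## 1. Introduction

We consider the problem

$$\min\{f(x)\mid h(x)\ge 0,\ x\in D\},\tag{P}$$

in which $f,h$ are continuous and $D\subset\mathbb R^n$ is a nonempty compact set without isolated points. A compact set that is the closure of its interior has no isolated points. The feasible set of (P) may nevertheless have some, and they can disappear under an arbitrarily small change of the data. Tuy [7] therefore proposed to look only for nonisolated solutions.

Fix $\varepsilon,\eta>0$. A nonisolated feasible point $\bar x$ is *essential $(\varepsilon,\eta)$-optimal* if

$$f(\bar x)-\eta\le\inf\{f(x)\mid h(x)>\varepsilon,\ x\in D\}.\tag{1}$$

The problem is *essentially infeasible* if $h\le\varepsilon$ throughout $D$. The essential ε-optimality of [7] is the case $\eta=\varepsilon$; separate tolerances appear in later work such as [2]. We say that an algorithm *solves* (P) if it stops after finitely many steps and either returns an essential $(\varepsilon,\eta)$-optimal solution or correctly reports essential infeasibility.

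The main result of [7] is that the SIT method solves (P). It is stated for a general scheme, for canonical d.c. problems and for canonical monotonic problems (Propositions 2, 3 and 5 there). The first statement assumes a finite subroutine, so the difficulty lies in the other two. Their proofs introduce an auxiliary problem, the maximization of $h$ over $\{x\in D\mid f(x)\le\gamma\}$, require it to be regular, and argue that upper and lower bounds for it converge to each other. For d.c. problems this convergence is quoted from the theory of outer approximation. For monotonic problems it is obtained from an infinite nested sequence of boxes chosen by best bound. The later treatments [2, 3], which follow [8], also work through an auxiliary problem of this kind.

Our proof rests on one observation about a single iteration. Both algorithms examine a line segment whose far end satisfies $h>\varepsilon$. Once the incumbent has been updated, no point of that segment within a fixed distance $\delta$ of the far end is still of interest. In the d.c. case this makes the cuts uniformly deep. In the monotonic case it removes the whole box as soon as its diagonal is shorter than $\delta$. Either way a count finishes the proof. The argument needs no regularity, no convergent sequence and no best-bound selection, and it gives explicit bounds.

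One correction is unavoidable. With the box reduction printed in [7], Proposition 5 of that paper is false, as a one-variable example shows. Our termination argument covers the printed reduction too, but we prove that the answer is right for the corrected one.

The algorithms, the reduction formulas and the descent argument of Proposition 2 below are Tuy's. The idea that a cut keeps all later iterates away from the current one goes back to Kelley [1] and Veinott [9]; see Topkis [6] for a convergence rate. The closest recent work we know is that of Rashwan [4], who bounds the number of iterations of a modified polyblock method by the size of its search tree. That result concerns a different algorithm and a different relaxation, based on eroding the constraint set, which needs no continuity.

Section 2 treats the stopping criterion and the general scheme. Section 3 proves the lemma on segments, and Section 4 applies it to the two algorithms. Section 5 contains the example, and Section 6 concludes.

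## 2. Essential Optimality without Regularity

An *incumbent* is a nonisolated feasible point $\bar x$, and its *level* is $\gamma=f(\bar x)-\eta$. When no incumbent is known we set $\gamma=+\infty$, which has the same effect as the artificial incumbent $w$ of [7]. Put

$$E(\gamma)=\{x\in D\mid f(x)\le\gamma\},\qquad T(\gamma)=\{x\in E(\gamma)\mid h(x)>\varepsilon\}.$$

Both sets shrink when $\gamma$ decreases. Each algorithm below may start with or without an incumbent. When it stops, it returns its incumbent, or reports essential infeasibility if it has none.

**PROPOSITION 1.** (i) *Every $x\in D$ with $h(x)>0$ is a nonisolated feasible point.*

(ii) *An algorithm that stops with $T(\gamma)=\emptyset$ gives a correct answer.*

*Proof.* (i) There are other points of $D$ arbitrarily close to $x$, and $h>0$ near $x$.

(ii) Every $x\in D$ with $h(x)>\varepsilon$ has $f(x)>\gamma$. If there is an incumbent, this gives (1). If $\gamma=+\infty$, there is no such $x$. □

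The general scheme assumes a finite subroutine which, given the current level $\gamma$, either finds a nonisolated feasible point in $E(\gamma)$ or certifies that $T(\gamma)=\emptyset$.

**General SIT Algorithm.** Call the subroutine. If it finds a point, make that point the incumbent and repeat. Otherwise stop.

**PROPOSITION 2.** *Given such a subroutine, the general SIT algorithm solves* (P).

*Proof.* Each new incumbent improves on the previous one by at least $\eta$, and $f$ is bounded on $D$. Hence there are finitely many incumbents, and Proposition 1(ii) applies at the stop. □

**REMARK 1.** Condition (A) of [7] supplies such a subroutine: by Proposition 1(i), if $E(\gamma)$ contains no nonisolated feasible point, then $T(\gamma)=\emptyset$. Condition (A) also requires $E(\gamma)=\operatorname{cl}\{x\in D\mid f(x)<\gamma\}$. We never use this regularity requirement.

## 3. Searching a Segment

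Each of the two concrete algorithms works in a fixed polytope $X$ on which $h$ is continuous. By uniform continuity there is a $\delta>0$ such that

$$x,z\in X,\quad h(x)\le0,\quad h(z)>\varepsilon\quad\Longrightarrow\quad\|z-x\|\ge\delta,\tag{2}$$

where the norm is Euclidean. If $h$ is $L$-Lipschitz on $X$, then $\delta=\varepsilon/L$ will do. The algorithms do not need to know $\delta$.

Write $\operatorname{seg}(u,z)$ for the line segment from $u$ to $z$, ordered in that direction. The segments we meet either miss $E(\gamma)$ or have the following property.

> **(S)** The intersection of $\operatorname{seg}(u,z)$ with $E(\gamma)$ is an initial piece $\operatorname{seg}(u,x)$. Along this piece, $f$ and $h$ are nondecreasing from any feasible point onward.

Both algorithms update the incumbent in the same way.

**Search of $\operatorname{seg}(u,z)$.** If the segment misses $E(\gamma)$, or if $h(x)\le0$, change nothing. Otherwise let $y=u$ if $h(u)>0$, and let $y$ be any zero of $h$ on $\operatorname{seg}(u,x)$ if $h(u)\le0$. Make $y$ the incumbent.

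**LEMMA 1.** *The point $y$, when it is produced, is a nonisolated feasible point in $E(\gamma)$. In all cases the level $\gamma'$ after the search satisfies*

$$h\le0\quad\text{on}\quad\operatorname{seg}(u,z)\cap E(\gamma').\tag{3}$$

*Proof.* We may assume that the segment meets $E(\gamma)$. By (S), once $h$ is positive on $\operatorname{seg}(u,x)$, it stays positive up to $x$. This proves (3) when $h(x)\le0$.

Let $h(x)>0$. Then $y$ is feasible and lies in $E(\gamma)$, so $\gamma'<\gamma$. If $h(y)>0$, then $y$ is nonisolated by Proposition 1(i). If $h(y)=0$, then $y\ne x$ and all of $\operatorname{seg}(y,x)$ is feasible by (S), so again $y$ is nonisolated. Points before $y$ exist only when $h(y)=0$, so they have $h\le0$. The points of $\operatorname{seg}(y,x)$ have $f\ge f(y)>\gamma'$. This proves (3). □

## 4. Application: D.C. and Monotonic Optimization

### 4.1. D.C. OPTIMIZATION

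The canonical d.c. problem (CDC) is (P) with $D=\{x\mid g(x)\le0\}$ compact and with $f,g,h$ finite and convex on an open convex neighbourhood of $D$. As in [7], a point $c$ is given such that

$$g(c)<0,\qquad h(c)<0,\qquad f(c)<f(x)\ \text{ for every feasible }x.\tag{4}$$

The set $D$ is convex with nonempty interior, so it has no isolated points. The algorithm evaluates $h$ on a starting polytope, which is understood to lie in the open set where $h$ is finite and convex.

If $\gamma>f(c)$, every segment starting at $c$ has property (S). Indeed, $E(\gamma)$ is a compact convex set containing $c$. At a feasible point both $f$ and $h$ exceed their values at $c$, and a convex function of one variable cannot fall after it has risen.

**SIT Algorithm for (CDC)**

*Step 0.* Choose a polytope $X\supset E(\gamma)$ and set $P=X$.

*Step 1.* Stop if $\gamma\le f(c)$, or if $h\le\varepsilon$ at every vertex of $P$. Otherwise choose any vertex $z$ with $h(z)>\varepsilon$.

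*Step 2.* Search $\operatorname{seg}(c,z)$. If the incumbent changes, return to Step 1.

*Step 3.* Let $x$ be the last point of $\operatorname{seg}(c,z)$ in $E(\gamma)$. Choose a unit vector $\nu$ with $\langle\nu,v-x\rangle\le0$ for all $v\in E(\gamma)$. Replace $P$ by $P\cap\{v\mid\langle\nu,v-x\rangle\le0\}$ and return to Step 1.

In Step 3 we have $h(x)\le0$, so $x\ne z$. Thus $x$ is a boundary point of $E(\gamma)$, and $\nu$ exists. Tuy's algorithm is the case in which $z$ maximizes $h$ over the vertices and $\nu$ is a normalized subgradient of a constraint active at $x$. We have added only the test $\gamma\le f(c)$, since his construction presupposes $f(c)<\gamma$.

**PROPOSITION 3.** *Under assumption* (4), *this algorithm solves* (CDC).

*Proof.* The inclusion $E(\gamma)\subset P$ is preserved throughout. At a stop we therefore have $T(\gamma)=\emptyset$, by (4) for the first test and by convexity of $h$ for the second.

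As in Proposition 2, the incumbent changes only finitely often, so it remains to count the cuts. They are made at finitely many levels, all above $f(c)$. Hence a single closed ball with centre $c$ and radius $r>0$ lies in $E(\gamma)$ at every cut. Let $R=\max_{v\in X}\|v-c\|$.

Consider a cut with data $z,x,\nu$. By (2), $\|z-x\|\ge\delta$. Since $c+r\nu\in E(\gamma)$, we have $\langle\nu,x-c\rangle\ge r$. Every vertex $z'$ chosen later satisfies the cut, and $z-x$ points in the direction of $x-c$. Therefore

$$\|z-z'\|\ \ge\ \langle\nu,z-z'\rangle\ \ge\ \langle\nu,z-x\rangle\ =\ \frac{\|z-x\|}{\|x-c\|}\,\langle\nu,x-c\rangle\ \ge\ \frac{\delta r}{R}.$$

So the open balls of radius $\rho=\delta r/(2R)$ about the vertices used for cuts are disjoint. They lie in the ball of radius $R+\rho$ about $c$. Comparing volumes, the number of cuts is at most

$$N=\Bigl(1+\frac{2R^2}{\delta r}\Bigr)^{n}.\qquad\square$$

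**REMARK 2.** Suppose that $\eta\le\eta_0$, where $f(c)+\eta_0<\min(\mathrm{CDC})$. Every level is then at least $\min(\mathrm{CDC})-\eta_0$, so for a fixed $X$ the numbers $r$ and $N$ can be chosen independently of $\eta$. Also, by (3), a second search of the same segment cannot change the incumbent. If the same vertex is chosen again after each change, there are thus at most $2N+1$ searches in all.

### 4.2. MONOTONIC OPTIMIZATION

Write $[p,q]$ for the box $\{x\mid p\le x\le q\}$ in the coordinatewise order. The canonical monotonic problem (CMO) is (P) with $D=\{x\in[a,b]\mid g(x)\le0\}$, where $f,g,h$ are continuous and nondecreasing in that order on $X=[a,b]$.

Our only further assumption is that $D$ has more than one point, which follows from assumption (3) in [7, Section 5.2]. Then $D$ is a union of nondegenerate segments starting at $a$, so it has no isolated points. By monotonicity, a box $[p,q]\subset X$ meets $E(\gamma)$ if and only if $p\in E(\gamma)$, and in that case its diagonal $\operatorname{seg}(p,q)$ has property (S).

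**SIT Algorithm for (CMO)**

*Step 0.* Start a list with the single new box $[a,b]$.

*Step 1.* Each new box may be shrunk to a subbox, or discarded, by any rule that removes from it no point of $T(\gamma)$. After that, discard every new box $[p,q]$ with $p\notin E(\gamma)$ or $h(q)\le\varepsilon$.

*Step 2.* Stop if the list is empty. Otherwise select any box $[p,q]$, remove it from the list, and search $\operatorname{seg}(p,q)$.

*Step 3.* Bisect that box at the midpoint of a longest edge. Add the two halves to the list as the new boxes and return to Step 1.

**PROPOSITION 4.** *This algorithm solves* (CMO). *Let $\ell$ be the length of a longest edge of $[a,b]$, and let $m\ge0$ be an integer with $2^{-m}\ell\sqrt n<\delta$. Then fewer than $2^{nm+1}$ boxes are selected.*

*Proof.* By monotonicity, a box with $p\notin E(\gamma)$ or $h(q)\le\varepsilon$ misses $T(\gamma)$. So the list covers $T(\gamma)$ whenever Step 2 begins, and $T(\gamma)=\emptyset$ at a stop.

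Suppose a selected box has $\|q-p\|<\delta$. Since $h(q)>\varepsilon$, (2) gives $h(p)>0$. By (3), $p\notin E(\gamma')$ after the search. The whole box then misses $E(\gamma')$, and both halves are discarded.

If all edges of a box have length at most $s$, then after $n$ successive bisections all have length at most $s/2$. This is because each bisection lowers the number of edges longer than $s/2$, as long as there are any, and shrinking cannot raise that number. After $nm$ successive bisections the diagonal is therefore shorter than $\delta$. Hence the selected boxes form a binary tree of depth at most $nm$. □

The bound does not involve $f$, $g$ or $\eta$. For Lipschitz $h$ on a fixed box it is $O(\varepsilon^{-n})$ as $\varepsilon\to0$.

**REMARK 3.** We check that Tuy's algorithm, once corrected, is a special case.

*Reduction.* Let $e^i$ be the $i$th unit vector. Replace $[p,q]$ by $[p',q']$, where

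$$\begin{aligned}
p_i'&=\min\{t\in[p_i,q_i]\mid h(q+(t-q_i)e^i)\ge0\},\\
q_i'&=\max\{t\in[p_i',q_i]\mid p'+(t-p_i')e^i\in E(\gamma)\},
\end{aligned}\tag{5}$$

and discard the box if one of these sets is empty. Let $v\in T(\gamma)\cap[p,q]$. By monotonicity, $t=v_i$ belongs to the first set for every $i$, so $p'\le v$. It then belongs to the second set, so $v\le q'$. Thus (5) is allowed in Step 1.

*Bounding and selection.* Let $\beta(M)\le h(q)$ be any upper bound for $h$ on $M\cap E(\gamma)$, where $M=[p,q]$. Tuy selects a box of largest bound and stops when no bound exceeds $\varepsilon$. This amounts to discarding the boxes with $\beta(M)\le\varepsilon$, which Step 1 allows, together with a particular choice in Step 2.

*The correction.* In [7], reduction and bounding are required to respect only the points of $E(\gamma)$ where $h=0$. Accordingly, the second line of (5) carries the extra condition $h\le0$ there. This can remove all of $T(\gamma)$, as the next section shows. Our search also specifies the cases $p\notin E(\gamma)$ and $h(p)>0$, which Step 5 of [7] does not treat.

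**REMARK 4.** The proof in [7] covers exhaustive subdivision rules, for which every infinite chain of successive boxes shrinks to a point. Our proof that the algorithm solves (CMO) covers them too. A box with diagonal shorter than $\delta$ has no selected child, so the binary tree of selected boxes has no infinite branch and is finite by König's lemma. That longest-edge bisection is exhaustive is standard; see [5].

## 5. Illustrative Example

Take $n=1$, $\varepsilon=\eta=\tfrac12$, no initial incumbent, and

$$[a,b]=[0,2],\qquad f(x)=x,\qquad g(x)=x-3,\qquad h(x)=x-1.$$

The feasible set is $[1,2]$. The assumptions of [7, Section 5.2] hold, since $h(a)<0$, $f(a)<1<f(b)$, and $g<0$ on the box.

The printed reduction gives $p'=1$. Because of the extra condition $h\le0$, it also gives $q'=1$. The only box now has bound at most $h(1)=0\le\varepsilon$, so the printed algorithm stops and reports essential infeasibility. This is wrong, because $2\in D$ and $h(2)=1>\varepsilon$. The example concerns the text of [7] only, and we make no claim about later versions of the method.

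Reduction (5) gives the box $[1,2]$ instead. The search of its diagonal finds $x=2$ and $y=1$, and the level becomes $\tfrac12$. Both halves are discarded, and the algorithm returns the optimal solution $\bar x=1$.

## 6. Conclusions

Finite termination of the SIT algorithms for canonical d.c. and monotonic problems follows from the positive distance between the sets $\{h\le0\}$ and $\{h>\varepsilon\}$ in the starting polytope. This distance bounds from below both the depth of a cut and the size of a box whose halves can survive. Regularity and convergence of bounds are not needed. In the monotonic case the selection rule is arbitrary, and any reduction or bounding rule may be used provided it keeps the points of $T(\gamma)$.
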